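# Linearization of Constrained Complex Chebyshev Problems With Few or Shared Auxiliary Unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Streit replaced a constrained complex Chebyshev problem, with $n$ unknowns and $M$ modulus inequalities, by a linear program with $Mp$ inequalities and accuracy $\delta=O(p^{-2})$. The best later constructions use about $M\log_2(1/\delta)$ inequalities. Two improvements are given. First, for all data, $2(h-1)$ auxiliary real unknowns per modulus raise the accuracy to $O(p^{-2h})$, and this order is best possible. Second, if at most $s$ inequalities are active at a solution, then $(s^2+o(1))\log_2(1/\delta)$ inequalities suffice as $\delta\to0$ with the problem fixed. The active inequalities need not be known, and $s=2n+1$ serves for almost all data. Among data-independent linearizations that admit every point with $s$ active inequalities and a given margin in the rest, the coefficient $s^2$ is optimal within a factor $O(\log s)$ when $M\ge s^2\ln s$.

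## I. Introduction

A complex linear system is solved in the Chebyshev sense by making its largest residual as small as possible. We study the size of the linear programs that approximate this problem when the unknowns are also subject to modulus constraints.

Let $A\in\mathbb C^{n\times m}$, $B\in\mathbb C^{n\times\ell}$, and row vectors $f\in\mathbb C^m$, $g\in\mathbb C^\ell$, $a\in\mathbb C^n$ be given, with positive vectors $c\in\mathbb R^\ell$ and $d\in\mathbb R^n$. Put $M=m+\ell+n$ and
$$x(z)=(zA-f,\ zB-g,\ z-a)\in\mathbb C^M,\qquad t(\varepsilon)=(\varepsilon,\dots,\varepsilon,\ c,\ d)\in\mathbb R^M .$$

**Problem.** Minimize $\varepsilon$ over $\varepsilon\in\mathbb R$, $z\in\mathbb C^n$, subject to
$$|x_j(z)|\le t_j(\varepsilon),\qquad j=1,\dots,M.\tag{1}$$

Call a point $(x,t)\in\mathbb C^M\times\mathbb R^M$ *feasible* if $|x_j|\le t_j$ for all $j$. A *linearization of accuracy $\delta$* is a system of real linear inequalities and equations in $x$, $t$ and auxiliary unknowns, all of whose solutions satisfy $|x_j|\le(1+\delta)t_j$ for every $j$. Its coefficients do not depend on the data. Its *size* is the number of inequalities. It *accepts* $(x,t)$ if some values of the auxiliary unknowns complete this point to a solution.

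**Linearized Problem.** Minimize $\varepsilon$ subject to the acceptance of $(x(z),t(\varepsilon))$.

This is a linear program, and its solution is related to that of (1) as follows.

**Theorem 1.** *Let $\varepsilon'',z''$ solve (1), and let a linearization of accuracy $\delta$ accept $(x(z''),t(\varepsilon''))$. Then the linearized problem has a solution, and every solution $\varepsilon',z'$ satisfies $\varepsilon'\le\varepsilon''$ and*
$$|z'A_j-f_j|\le(1+\delta)\varepsilon',\quad |z'B_j-g_j|\le(1+\delta)c_j,\quad |z'_j-a_j|\le(1+\delta)d_j .\tag{2}$$
*If $z'$ also meets the original bounds $c$ and $d$, then $\varepsilon''\le(1+\delta)\varepsilon'$.*

*Proof.* The linear program admits $\varepsilon'',z''$. Every point it admits satisfies (2), and hence has $\varepsilon\ge0$. Under the last hypothesis, the pair $(1+\delta)\varepsilon',z'$ satisfies (1). ∎

Write $\langle u,\theta\rangle=\operatorname{Re}(ue^{-i\theta})$ and $|u|_p=\max_k\langle u,2\pi k/p\rangle$. Streit's main theorem [1, Theorem 2] treats the linearization $|x_j|_p\le t_j$, which has size $Mp$ and accuracy $\sec(\pi/p)-1$.

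The inequality $\varepsilon''\le(1+\delta)\varepsilon'$ is stated there without a proviso, but one is needed. For $n=m=\ell=1$, $A=B=c=d=1$, $g=a=0$ and $f=\sec(\pi/p)e^{i\pi/p}$, one has $\varepsilon'=0<\varepsilon''$.

Our first improvement holds for all data. It keeps the size $Mp$ and raises the order of accuracy.

**Theorem 2.** *Let $q_1,\dots,q_h\ge4$ be even integers with sum $p$ and product $N$. There is a linearization of size $Mp$ and accuracy $\sec(\pi/N)-1$, with $2(h-1)M$ auxiliary real unknowns, that accepts every feasible point.*

For equal $q_r$ and fixed $h$, the accuracy is asymptotic to $\frac{\pi^2}{2}(h/p)^{2h}$. Theorem 7 shows that, with these resources, no linearization accepting every feasible point does better than $\frac19(h/ep)^{2h}$.

Theorem 7 also shows that accepting every feasible point costs at least $M/2$ inequalities per bit of accuracy. Theorem 1, however, needs only one optimal point to be accepted. Call a feasible point *$(s,\eta)$-regular* if
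$$|x_j|\le t_j-\eta\max_k t_k\quad\text{for all but at most $s$ indices $j$.}$$
The next theorem is our principal result.

**Theorem 3.** *Let $2\le s<M$ and $0<\eta,\delta<1$. There is a linearization of accuracy $\delta$ that accepts every $(s,\eta)$-regular point, and every point with $|x_j|\le(1-\eta)t_j$ for all $j$. Its size can be taken to be at most either of*
$$s^2\log_2\frac1\delta+M\log_2\frac1\eta+C(M,s),\tag{3}$$
$$\lceil 2s^2\log_2M\rceil\Big(\log_2\frac1\delta+8\Big)+M\Big(\log_2\frac s\eta+24\Big),\tag{4}$$
*where $C(M,s)$ depends only on $M$ and $s$.*

Every point admitted by this linear program satisfies (2), whatever the data. Regularity is used only to ensure that an optimum of (1) is admitted. For $M\ge s^2\ln s$, Theorem 8 shows that the coefficient $s^2$ in (3) is optimal within a factor $O(\log s)$. For almost all problems it can be bounded in terms of $n$ alone.

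**Theorem 4.** *Fix $m,\ell,n$ with $M>2n+1$. There is a family of linearizations, of accuracy $\delta$ and size*
$$\big((2n+1)^2+o(1)\big)\log_2(1/\delta),\qquad\delta\to0,$$
*with the following property. For all $A,B,g,a$, and almost all $(f,c,d)$ for which (1) is feasible, the hypothesis of Theorem 1 holds for all sufficiently small $\delta$. The threshold depends on the data.*

*Proof.* Fix $2n+2$ indices, and suppose that some $z,\varepsilon$ give equality in (1) at all of them. At each of these indices,
$$f_j=zA_j+\varepsilon e^{i\theta_j},\quad\text{or}\quad c_j=|zB_j-g_j|,\quad\text{or}\quad d_j=|z_j-a_j|.$$
Each equality removes one real parameter from $(f,c,d)$, while $z,\varepsilon$ supply $2n+1$. Such data therefore lie in a locally Lipschitz image of a space of lower dimension, which is a null set.

A feasible problem has a solution, since $z$ is bounded. Outside finitely many null sets, this solution is $(2n+1,\eta)$-regular for all small $\eta$. Apply (3) with $\eta=1/\log_2(4/\delta)$. ∎

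The error bound of [1] extends one of Streit and Nuttall [2]. Ben-Tal and Nemirovski [3] used successive reflections to describe regular polygons by logarithmically many inequalities. The refinements [4]–[7] need $2\log_2N+O(1)$ inequalities for the $N$-gon. For (1) they give size $M\log_2(1/\delta)+O(M)$, the best earlier bound known to us. Theorem 4 replaces the coefficient $M$ by $(2n+1)^2$. Stopping the reflections after $k$ auxiliary unknowns leaves about $2k+N/2^k$ inequalities, so for fixed $k$ they retain Streit's order $p^{-2}$.

The system behind Theorem 2 combines these reflections with the deformed products of Amenta and Ziegler [8]. They obtained planar projections with the optimal order of vertices; the new point here is that the projection is a regular polygon.

Clarkson [9] exploits a small number of decisive constraints through a sequence of adaptively chosen programs, whereas Theorem 3 uses one system fixed in advance. Liu [10] has shown that exact descriptions of certain Cartesian products can share inequalities. Our bound (4) uses the superimposed codes of Kautz and Singleton [11]. The lower bounds draw on Seidel's vertex count [12] and Yannakakis's factorization of slacks [13]. Related, nearly quadratic lower bounds are known for superimposed codes [14] and neighborly polytopes [15].

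## II. The linearized problem with few auxiliary unknowns

The construction folds the circle $q_1$ times onto an arc, folds that arc $q_2$ times onto a shorter one, and so on. Each folding uses one complex unknown.

Put $\gamma_0=2\pi$ and $\gamma_r=\gamma_{r-1}/q_r$, so that $\gamma_h=2\pi/N$. Let $T_r\theta$ be the distance from $\theta$ to $2\gamma_r\mathbb Z$, and let $T=T_h\circ\dots\circ T_1$. For $u_0,\dots,u_h\in\mathbb C$, impose
$$\langle u_{r-1},k\gamma_r\rangle\le\langle u_r,T_r(k\gamma_r)\rangle,\qquad 1\le r\le h,\quad 1\le k<q_r,\tag{5}$$
$$\langle u_{r-1},\gamma_{r-1}/2\rangle\ge\langle u_r,\gamma_{r-1}/2\rangle,\qquad 2\le r\le h.\tag{6}$$
For $r=1$, include $k=0$ in (5) as well. There are $q_1+\dots+q_h$ inequalities in all.

**Theorem 5.**

*i. Every solution of (5)–(6) satisfies $\langle u_0,\theta\rangle\le\langle u_h,T\theta\rangle$ for $0\le\theta\le2\pi$.*

*ii. For $0\le\phi\le2\pi$ there is a solution with $u_0=e^{i\phi}$ and $u_h=e^{iT\phi}$.*

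*Proof.* We use the identity
$$\sin(\beta-\alpha)\langle u,\theta\rangle=\sin(\beta-\theta)\langle u,\alpha\rangle+\sin(\theta-\alpha)\langle u,\beta\rangle,\tag{7}$$
whose coefficients are positive when $\alpha<\theta<\beta<\alpha+\pi$.

First we show that (5) also holds for $k=0$ and $k=q_r$. This is immediate for $r=1$. For $r\ge2$, the difference $w=u_{r-1}-u_r$ satisfies $\langle w,\gamma_r\rangle\le0\le\langle w,\gamma_{r-1}/2\rangle$. Since $0<\gamma_r<\gamma_{r-1}/2<\pi$, identity (7) gives $\langle w,0\rangle\le0$. This is the case $k=0$. Replacing $u_{r-1}$ by $e^{i\gamma_{r-1}}\bar u_{r-1}$ preserves (6) at level $r$ and exchanges $k$ with $q_r-k$ in (5), because $q_r$ is even. This gives the case $k=q_r$.

The map $T_r$ carries each interval $[k\gamma_r,(k+1)\gamma_r]$ isometrically onto $[0,\gamma_r]$. Hence (7) extends (5) to
$$\langle u_{r-1},\theta\rangle\le\langle u_r,T_r\theta\rangle,\qquad 0\le\theta\le\gamma_{r-1}.$$
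Composing these inequalities proves (i).

For (ii), put $\phi_0=\phi$, $\phi_r=T_r\phi_{r-1}$ and $u_r=e^{i\phi_r}$. The map $T_r$ has period $2\pi$ and does not increase distances, which gives (5). Both $0$ and $\gamma_{r-1}$ lie in $2\gamma_r\mathbb Z$, so $\phi_r\le\min(\phi_{r-1},\gamma_{r-1}-\phi_{r-1})$. Thus $\phi_r$ is at least as far from $\gamma_{r-1}/2$ as $\phi_{r-1}$ is, which gives (6). ∎

*Proof of Theorem 2.* For each $j$ take a copy of (5)–(6), with
$$u_0=x_j,\qquad u_h=t_j\sec(\pi/N)e^{i\pi/N}.$$
Its auxiliary unknowns are $u_1,\dots,u_{h-1}$. The map $T$ sends multiples of $2\pi/N$ to $0$ or $2\pi/N$, so Theorem 5(i) gives $|x_j|_N\le t_j$.

The map $T$ also sends odd multiples of $\pi/N$ to $\pi/N$. By Theorem 5(ii) and homogeneity, every vertex of the polygon $|x_j|_N\le t_j$ is accepted, and by convexity so is the whole polygon. Finally, $|u|_N\le|u|\le|u|_N\sec(\pi/N)$. ∎

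## III. The linearized problem for large M

We now let all the moduli draw on one pool of folding systems. To make these systems interchangeable, the short arc that each produces is magnified to a half circle by a standard automorphism of the cone $|u|\le t$.

For $X=(u,t)\in\mathbb C\times\mathbb R$, put
$$\nu(X)=\max(|u|-t,\,0),\qquad \|X\|=\max(|\operatorname{Re}u|,|\operatorname{Im}u|,|t|).$$
The violation $\nu$ is subadditive, and $\nu(X)\le3\|X\|$.

**Theorem 6.** *For $0<\kappa\le1$ there is a convex cone $K(\kappa)$ of pairs $(X,Y)$, described by linear equations, auxiliary unknowns and at most $\log_2(1/\kappa)+8$ linear inequalities, with these properties.*

*i. If $(X,Y)\in K(\kappa)$, then $\nu(X)\le\kappa\,\nu(Y)$.*

*ii. If $\nu(X)=0$, then $(X,Y)\in K(\kappa)$ for some $Y$ with $\nu(Y)=0$ and $\|Y\|\le\|X\|$.*

*Proof.* Use (5)–(6) with every $q_r=4$ and $h=1+\lceil\frac14\log_2(1/\kappa)\rceil$. There are $4h\le\log_2(1/\kappa)+8$ inequalities. The number $\mu=\tan(\pi/2N)$ is at most $2/N$, so $4\mu^2\le\kappa$.

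Put $X=(u_0,t)$ and $v=u_he^{-i\pi/N}$, and define $Y=(y,\tau)$ by
$$\tau-\operatorname{Re}y=\frac{t-\operatorname{Re}v}{2\mu^2},\qquad \operatorname{Im}y=\frac{\operatorname{Im}v}{2\mu},\qquad \tau+\operatorname{Re}y=\frac{t+\operatorname{Re}v}{2}.$$
Let $K(\kappa)$ consist of all pairs so obtained.

For $|\alpha|\le\pi/N$, define $\beta\in[-\pi/2,\pi/2]$ by $\tan(\alpha/2)=\mu\tan(\beta/2)$. Then
$$\begin{aligned}\sec^2\tfrac\alpha2\,\big(t-\langle v,\alpha\rangle\big)&=(t-\operatorname{Re}v)-2\operatorname{Im}v\,\tan\tfrac\alpha2+(t+\operatorname{Re}v)\tan^2\tfrac\alpha2\\&=2\mu^2\sec^2\tfrac\beta2\,\big(\tau-\langle y,\beta\rangle\big)\ \ge\ -4\mu^2\nu(Y).\end{aligned}$$
Hence $\langle v,\alpha\rangle\le t+\kappa\nu(Y)$. By Theorem 5(i), $|u_0|\le\langle v,\alpha\rangle$ for one such $\alpha$. This proves (i).

By convexity and homogeneity, it suffices to prove (ii) for $X=(e^{i\phi},1)$. Theorem 5(ii) allows $v=e^{i\alpha}$ with $|\alpha|\le\pi/N$. The numbers
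$$\tau-\operatorname{Re}y=\mu^{-2}\sin^2(\alpha/2),\qquad \tau+\operatorname{Re}y=\cos^2(\alpha/2)$$
then lie in $[0,1]$ and have product $(\operatorname{Im}y)^2$. Therefore $|y|=\tau\le1$. ∎

Each modulus will pass through $L$ stages, served by a pool of $G$ such cones. A *schedule* is a family of sets $E_{jr}\subseteq\{1,\dots,G\}$, for $1\le j\le M$ and $1\le r\le L$, with the following property. For every set $S$ of $s$ indices, each of the $sL$ sets $E_{jr}$ with $j\in S$ has a *private element*, one that lies in none of the other $sL-1$.

*Proof of Theorem 3.* Suppose for now that a schedule is given. Put
$$\kappa=\delta^{1/L},\qquad\lambda=\frac{\eta}{2sL},\qquad\kappa_0=\frac{\lambda}{3(L+1)}.$$
Require $(X^b,Y^b)\in K(\kappa)$ for $b=1,\dots,G$, and abbreviate
$$(X_{jr},Y_{jr})=\sum_{b\in E_{jr}}(X^b,Y^b).$$
For each $j$, introduce further unknowns $Y_{j0}$ and $w_j\in\mathbb R$, and require
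$$\big((x_j,\ t_j-\lambda w_j),\ Y_{j0}\big)\in K(\kappa_0),\tag{8}$$
$$\|Y_{j,r-1}-X_{jr}\|\le w_j\quad(1\le r\le L),\qquad\|Y_{jL}\|\le t_j+w_j.\tag{9}$$
The unknown $w_j$ lets an inactive modulus spend its margin on whatever values the active ones have put in the pool. The size of the system is at most
$$\frac GL\log_2\frac1\delta+8G+M\Big(\log_2\frac{6sL(L+1)}{\eta}+6L+14\Big).\tag{10}$$

*Accuracy.* Each pair $(X_{jr},Y_{jr})$ lies in the convex cone $K(\kappa)$. Hence (9) gives $w_j\ge0$ and
$$\nu(Y_{j,r-1})\le3w_j+\kappa\,\nu(Y_{jr}),\qquad\nu(Y_{jL})\le3(t_j+w_j).$$
It follows that $\nu(Y_{j0})\le3(L+1)w_j+3\delta t_j$. By (8),
$$|x_j|-t_j+\lambda w_j\le\lambda w_j+3\kappa_0\delta t_j.$$
This forces $t_j\ge0$. Since $3\kappa_0\le1$, it also gives $|x_j|\le(1+\delta)t_j$.

*Acceptance.* Let $(x,t)$ be $(s,\eta)$-regular, and put $t^*=\max_k t_k$. Choose a set $S$ of $s$ indices containing the exceptional ones.

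For $j\in S$, put $w_j=0$ and obtain $Y_{j0}$ from Theorem 6(ii). For $r=1,\dots,L$ in turn, choose a private element $b$ of $E_{jr}$. Let $X^b$ be the output $Y$ of the preceding step, and obtain $Y^b$ from Theorem 6(ii). Set all unchosen pairs in the pool to zero. Each $E_{jr}$ with $j\in S$ contains exactly one chosen element, so (8)–(9) hold for these $j$.

For $j\notin S$, put $w_j=2sLt^*$. Then $|x_j|\le t_j-\lambda w_j$, so (8) holds for some $Y_{j0}$ of norm at most $t^*$. At most $sL$ pairs in the pool are nonzero, and their components have norm at most $t^*$. Hence (9) holds too.

If instead $|x_j|\le(1-\eta)t_j$ for all $j$, set the whole pool to zero, put $w_j=t_j$, and obtain $Y_{j0}$ from Theorem 6(ii).

*A schedule for (4).* Take $L=1$ and $G=\lceil2s^2\log_2M\rceil$. Put each $b$ in each $E_{j1}$ independently with probability $1/s$. For given $S$ and $j\in S$, an element is private with probability $s^{-1}(1-1/s)^{s-1}>1/(es)$. The probability that some pair $S,j$ has no private element is less than $M^se^{-G/(es)}<1$. So a schedule exists, and (10) gives (4).

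*A schedule for (3).* Put $k=\lceil M/s\rceil$. A *flower at $j$* is a family of $s$ subsets of $\{1,\dots,M\}$, each of size $k$, any two of which meet exactly in $\{j\}$. Flowers exist because $1+s(k-1)\le M$. Let $L$ be the number of flowers at $j$. By symmetry, every $k$-set containing $j$ lies in the same number $D$ of them, and neither $L$ nor $D$ depends on $j$.

For each $k$-set $F$, create $D$ pool elements labelled $F$. For each $j\in F$, assign these elements bijectively to the flowers at $j$ that contain $F$. Let $E_{jr}$ consist of the $s$ elements assigned to the $r$-th flower at $j$. For fixed $j$, these sets are disjoint.

If $j\in S$, the other $s-1$ members of $S$ meet at most $s-1$ sets of a flower at $j$. The element labelled by a remaining set is private, so we have a schedule. Counting pairs of a pool element and a member of its label gives $Gk=MsL$. Thus $G/L\le s^2$, and (10) gives (3). ∎

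## IV. Lower bounds on the size

In this section every $t_j$ is set equal to $1$. The solutions of a linearization of size $R$ then form a polyhedron $Q$. The slacks of its inequalities are affine functions $v_1,\dots,v_R$, nonnegative on $Q$.

**Theorem 7.** *A linearization of accuracy $\delta>0$ that accepts every feasible point has size*
$$R\ge\frac M2\log_2\frac4{9\delta}.$$
*If moreover $R\le Mp$ and there are at most $2(h-1)M$ auxiliary real unknowns, with integers $1\le h\le p$, then $\delta\ge\frac19(h/ep)^{2h}$.*

*Proof.* The projection of $Q$ on the coordinates $x$ is a polytope $P$. For every $\theta\in[-\pi,\pi]^M$, some vertex $x$ of $P$ has $\sum_j\langle x_j,\theta_j\rangle\ge M$.

Fix a vertex and choose $\theta$ uniformly. Put $\lambda=1/(2\delta)$ and $\rho=\lambda(1+\delta)$. Since $\cos\theta_j\le1-2\theta_j^2/\pi^2$,
$$\mathbb E\,e^{\lambda(\langle x_j,\theta_j\rangle-1)}\le e^{-\lambda}\,\mathbb E\,e^{\rho\cos\theta_j}\le e^{1/2}\sqrt{\pi/(8\rho)}\le\tfrac32\sqrt\delta .$$
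By Markov's inequality, this vertex serves a fraction at most $(\frac32\sqrt\delta)^M$ of all $\theta$. Hence $P$ has at least $(\frac32\sqrt\delta)^{-M}$ vertices. Their preimages are distinct faces of $Q$, and $Q$ has at most $2^R$ nonempty faces. This proves the first assertion.

For the second, note that lines in $Q$ project to points. After factoring them out and eliminating the equations, we may regard $Q$ as a pointed polyhedron in $\mathbb R^D$, with $D\le2hM$. It has at least as many vertices as $P$.

Following [12], choose a linear function $\psi$ with distinct values at the vertices. At a vertex $\xi$, write $\psi-\psi(\xi)=\sum\lambda_kv_k$, using $D$ independent slacks that vanish at $\xi$. Then $\xi$ maximizes $\psi$ on the face where the slacks with $\lambda_k>0$ vanish. It minimizes $\psi$ on the face where those with $\lambda_k<0$ vanish. So $\xi$ is determined by a sign and at most $hM$ indices, and
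$$\big(\tfrac32\sqrt\delta\big)^{-M}\le2\sum_{k\le hM}\binom{Mp}{k}\le2\Big(\frac{ep}h\Big)^{hM}.$$
Taking $M$-th roots gives the result. ∎

For regular points, counting vertices gives only a multiple of $s$ inequalities per bit. A finer argument gives nearly $s^2$.

**Theorem 8.** *Let $2\le s<M$ and $0<\eta<1$. Put $\sigma=\lfloor s/2\rfloor$, and suppose that $L=\lfloor\ln(1/\delta)/(3\ln8\sigma)\rfloor\ge2$. A linearization of accuracy $\delta$ that accepts every $(s,\eta)$-regular point has size*
$$R\ge\frac L6\Big(\frac1{\sigma^2}+\frac{1+\ln\sigma}M\Big)^{-1}.$$
*In particular, if $M\ge s^2\ln s$, then $R$ is at least a positive absolute constant times $s^2\ln(1/\delta)/\ln s$.*

*Proof.* We show that each angular scale requires many inequalities, while each inequality serves few scales.

By Farkas' lemma there are numbers $\alpha_{kj}(\theta)\ge0$ such that, on $Q$,
$$1+\delta-\langle x_j,\theta\rangle=\alpha_{0j}(\theta)+\sum_{k=1}^R\alpha_{kj}(\theta)v_k.\tag{11}$$
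Evaluation at a point with $x_j=e^{i\theta}$ shows that $\alpha_{0j}(\theta)\le\delta$.

Put $b=8\sigma$, so that $\delta\le b^{-3L}$. Let $\Theta$ be the set of numbers $\sum_{r=1}^L\beta_rb^{-r}$ with digits $\beta_r\in\{0,1\}$. For $\theta,\phi\in\Theta$ and $1\le r\le L$, the quantity $\Delta(\theta,\phi)=1+\delta-\cos(\theta-\phi)$ is

- equal to $\delta$ if $\theta=\phi$;
- at most $b^{-2r}$ if the digits before the $r$-th agree, since then $|\theta-\phi|\le\frac87b^{-r}$;
- at least $b^{-2r}/3$ if the $r$-th digit alone differs.

*Choice of coordinates.* For each $k\ge1$, list the indices $j$ in decreasing order of $\max_{\theta\in\Theta}\alpha_{kj}(\theta)$, breaking ties arbitrarily. Given a set $J$ of $\sigma$ indices, let $\rho_k$ be the position of the first member of $J$ in this list. Put $\omega_k=1/\min(\rho_k,\sigma)$. For random $J$, each value of $\rho_k$ has probability at most $\sigma/M$. We may therefore fix $J$ with
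$$\sum_k\omega_k\le R\Big(\frac1\sigma+\frac{\sigma(1+\ln\sigma)}M\Big).\tag{12}$$

Every $x$ with at most $s$ nonzero entries, all in $e^{i\Theta}$, is accepted. Choose one point of $Q$ above each such $x$. For $\phi\in\Omega=\Theta^J$, let $V_k(\phi)$ be the maximum of $v_k$ over the chosen points with $x_j=e^{i\phi_j}$ for all $j\in J$. By (11),
$$\alpha_{kj}(\theta_j)V_k(\phi)\le\Delta(\theta_j,\phi_j),\qquad\theta,\phi\in\Omega,\quad j\in J.\tag{13}$$

An *arc of type $(j,r)$* is an ordered pair $(\theta,\phi)\in\Omega^2$ that differs only in digit $r$ of coordinate $j$. Its tail is $\theta$ and its head is $\phi$. There are $\sigma L|\Omega|$ arcs. For each arc put
$$\zeta_k=b^{2r}\alpha_{kj}(\theta_j)V_k(\phi),\qquad y_k=\min(b\zeta_k,1).$$

*First claim: every arc has $\sum_k\omega_ky_k\ge1$.* Suppose that an arc $(\theta,\phi)$ of type $(j,r)$ does not, and let $H=\{k:y_k=1\}$. Since $\omega_k\ge1/\sigma$, we have $|H|<\sigma$ and $\sum_{k\notin H}\zeta_k<\sigma/b=1/8$.

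Order $H$ by increasing $\rho_k$. Its $q$-th member has $\rho_k>q$, for otherwise the first $q$ weights would sum to at least $1$. We can thus choose, one after another, distinct indices $j_k\notin J$ and angles $\theta^k\in\Theta$ with
$$\alpha_{kj_k}(\theta^k)\ge\alpha_{kj}(\theta_j),\qquad k\in H.$$

Consider the chosen point that has angles $\phi$ on $J$, has $x_{j_k}=e^{i\theta^k}$ for $k\in H$, and has $x$ zero elsewhere. Equation (11) for $j_k,\theta^k$ gives $\alpha_{kj}(\theta_j)v_k\le\delta$ there, for each $k\in H$. Equation (11) for $j,\theta_j$ now gives
$$b^{-2r}/3\le\sigma\delta+b^{-2r}/8.$$
This is impossible, since $\sigma\delta\le b^{-2r}/64$.

*Second claim: for each $k$, the sum of $y_k$ over all arcs is at most $6|\Omega|$.* Fix $k$ and an integer $\tau$ with $2\le\tau\le L$. Call an arc *heavy* if $\zeta_k>b^{-\tau}$. Two heavy arcs $(\theta,\phi)$ and $(\theta',\phi')$, of types $(j,r)$ and $(j',r')$, satisfy
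$$\big[\alpha_{kj}(\theta_j)V_k(\phi')\big]\,\big[\alpha_{kj'}(\theta'_{j'})V_k(\phi)\big]>b^{-2(\tau+r+r')}.\tag{14}$$
If $\theta=\theta'$ and $j\ne j'$, then (13) bounds the left side by $\delta^2\le b^{-6L}$, a contradiction. So heavy arcs with a common tail have a common coordinate.

Suppose next that $(\theta,\phi')$ is also a heavy arc, of type $(j,r'')$, and that $r\le r''-\tau$. The first bracket in (14) is at most $b^{-2r''}$. If $j'\ne j$, then $\phi_{j'}=\phi'_{j'}$, so the second bracket is at most $b^{-2r'}$, contrary to (14). Hence $j'=j$, and the second bracket is at most $b^{-2\min(r,r')}$. Then (14) gives $\max(r,r')>r''-\tau$, and so $r'>r''-\tau$.

It follows that a heavy arc of type $(j,r'')$ has one of two properties. Either all heavy arcs with its tail, or all heavy arcs with its head, have coordinate $j$ and digit greater than $r''-\tau$. Charge the arc to that tail or head. Arcs charged to the same tail, or to the same head, have one coordinate and distinct digits that differ by less than $\tau$. Hence there are at most $2\tau|\Omega|$ heavy arcs.

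An arc with $\zeta_k\le b^{1-\tau}$ has $y_k\le b^{2-\tau}$. Grouping the arcs by the least $\tau$ for which they are heavy, if there is one, we get
$$\sum_{\text{arcs}}y_k\le|\Omega|\Big(\sum_{\tau=2}^L2\tau b^{2-\tau}+\sigma Lb^{1-L}\Big)\le|\Omega|\Big(5+\frac14\Big).$$
This proves the second claim.

The two claims give $\sigma L\le6\sum_k\omega_k$, and (12) finishes the proof. ∎

## V. Examples

Example 1 concerns five significant digits, for which [1] takes a polygon with $N=1024$ sides. Table 1 compares Theorem 2 with reflections stopped at the same number of auxiliary unknowns.

| Auxiliary real unknowns | $q_1,\dots,q_h$ | Theorem 2 | Reflections |
|---|---|---|---|
| 0 | 1024 | 1024 | 1024 |
| 2 | 32, 32 | 64 | 260 |
| 4 | 8, 8, 16 | 32 | 72 |
| 8 | 4, 4, 4, 4, 4 | 20 | 20 |

*Table 1. Unknowns and inequalities per modulus.*

Example 2 has $n=3$, $M=10^5$ and $s=7$. A further bit of accuracy costs about $100{,}000$ inequalities with the polygons of [4]–[7]. It costs $1628$ with (4), and $49$ with (3).

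For $\eta=2^{-20}$ and $\delta=2^{-200}$, the bound (4) is below $5.1$ million, while those polygons need about $20$ million. By Theorem 7, any linearization of this accuracy that accepts every feasible point needs more than $9.9$ million.

## VI. Concluding remarks

The constant $C(M,s)$ produced by the proof is at least exponential in $M$ for fixed $s$. Thus (3) describes the limiting cost per bit, and (4) is the bound suited to finite accuracy. Both save inequalities only when $M$ is large relative to $s^2$ and $\delta$ is much smaller than the margin $\eta$. Finely discretized approximation problems can have small margins. No claim is made about running time or numerical stability.

Two questions remain open. One is whether the factor $\log s$ between Theorems 3 and 8 can be removed. The other is the best order of accuracy when the number of auxiliary unknowns is not a multiple of $2M$.

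## Bibliography

1. R. L. Streit, *Solution of Systems of Complex Linear Equations in the $L_\infty$ Norm With Constraints on the Unknowns*, NUSC Technical Report 6913, 1983.
2. R. L. Streit and A. H. Nuttall, "A note on the semi-infinite programming approach to complex approximation," *Math. Comp.*, Vol. 40, 1983.
3. A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, Vol. 26, 2001.
4. F. Glineur, *Computational Experiments With a Linear Approximation of Second-Order Cone Optimization*, technical report, Faculté Polytechnique de Mons, 2000.
5. V. Kaibel and K. Pashkovich, "Constructing extended formulations from reflection relations," *Proc. IPCO*, 2011.
6. S. Fiorini, T. Rothvoß and H. R. Tiwary, "Extended formulations for polygons," *Discrete Comput. Geom.*, Vol. 48, 2012.
7. A. Vandaele, N. Gillis and F. Glineur, "On the linear extension complexity of regular $n$-gons," *Linear Algebra Appl.*, Vol. 521, 2017.
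8. N. Amenta and G. M. Ziegler, "Deformed products and maximal shadows of polytopes," *Contemp. Math.*, Vol. 223, 1999.
9. K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, Vol. 42, 1995.
10. M. Liu, "Unbounded savings in the extension complexity of Cartesian products," arXiv:2611.33631, 2026.
11. W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inform. Theory*, Vol. 10, 1964.
12. R. Seidel, "The upper bound theorem for polytopes: an easy proof of its asymptotic version," *Comput. Geom.*, Vol. 5, 1995.
13. M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. System Sci.*, Vol. 43, 1991.
14. A. G. D'yachkov and V. V. Rykov, "Bounds on the length of disjunctive codes," *Problems Inform. Transmission*, Vol. 18, 1982.
15. S. Fiorini, V. Kaibel, K. Pashkovich and D. O. Theis, "Combinatorial bounds on nonnegative rank and extended formulations," *Discrete Math.*, Vol. 313, 2013.
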